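\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\RSS}{RSS}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Sharp trimming for a periodic mean reversion process]{Sharp trimming conditions for the change point test in a periodic mean reversion process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the likelihood ratio test for a change in the drift of
\[
 dX_t=(L(t)-\alpha X_t)dt+\sigma dB_t ,
\]
where $L$ is a linear combination of $p$ periodic basis functions and $n$ periods are observed. The Gumbel limit stated by Dehling, Franke, Kott and Kulperger requires trimming, because the untrimmed statistic is infinite. For $p\geq2$ analytic basis functions that do not all vanish at $0$, we remove $\varepsilon\leq1$ periods at the start and $\delta\leq1$ periods at the end, and prove that their limit holds if and only if
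\[
 (\ln\ln n)^{p-1/2}\ln(1/\varepsilon)+(\ln\ln n)^{p+1/2}\ln(1/\delta)=o(\ln n).
\]
We also find the asymptotic null distribution beyond this threshold. The two ends contribute $3p$ and $3p+2$ degrees of freedom in place of $p+1$. Basis functions with sufficiently strong power singularities give smaller, possibly fractional, numbers. For a trigonometric basis and a polynomially fine sampling grid, the untrimmed least squares test with the classical critical values has asymptotic size one.
\end{abstract}
\maketitle

\section{Introduction}
A likelihood ratio test for a change at an unknown time maximizes a two-sample statistic over the candidate change points. In the standard discrete time models, essentially all candidates may be admitted. If $d$ parameters are allowed to change and $n$ is the sample size, the maximum $M$ then obeys a limit theorem of the type discovered by Darling and Erd\H{o}s \cite{DE},
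\begin{equation}\label{eq:DE}
\begin{gathered}
 \P(M-b_n\leq y)\longrightarrow \exp(-2e^{-y/2}),\qquad y\in\R,\\
 b_n=2\ln\ln n+d\ln\ln\ln n-2\ln\Gamma(d/2).
\end{gathered}
\end{equation}
See Horv\'ath \cite{Hor} for normal observations, Davis, Huang and Yao \cite{DHY} for autoregressions, and the monograph \cite{CH}. We refer to the coefficient of $\ln\ln\ln n$ in such a limit theorem as its number of degrees of freedom.

Dehling, Franke, Kott and Kulperger \cite{DFKK} carried this approach over to the generalized Ornstein-Uhlenbeck process
\begin{equation}\label{eq:model}
 dX_t=(L(t)-\alpha X_t)dt+\sigma dB_t,\qquad L(t)=\sum_{j=1}^p\mu_j\varphi_j(t),
\end{equation}
for which the estimation theory had been developed in \cite{DFK}. Here $\alpha>0$, the constant $\sigma>0$ is known, and $X_0$ is independent of the Brownian motion $B$. The known functions $\varphi_j$ have period $\nu$ and are orthonormal in $L^2([0,\nu],dt/\nu)$. The path is observed up to time $T=n\nu$, and all $d=p+1$ drift parameters may change. Theorem~1 of \cite{DFKK} gives the limit of the maximum over $[s_1T,s_2T]$ for fixed $0<s_1<s_2<1$. Theorem~2 of \cite{DFKK} asserts, in an equivalent normalization, that \eqref{eq:DE} holds for the maximum over the whole observation interval.

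In this paper we determine how far the range of candidates can actually be extended. It cannot be the whole interval, since the local law of the iterated logarithm makes that maximum infinite. Removing one period at each end restores \eqref{eq:DE} for every basis. Our main concern is what lies in between, when only fractions $\varepsilon$ and $\delta$ of the first and the last period are removed. The example of Brownian motion with drift suggests that one should just replace $2\ln n$ by $2\ln n+\ln(1/\varepsilon)+\ln(1/\delta)$ in the rate at which high levels are exceeded. We show that this is false. For $p\geq2$ analytic basis functions that do not all vanish at $0$, the first period contributes $3p$ degrees of freedom and the last period $3p+2$. More generally, for bases that behave like powers near $0$, we express these numbers through the local exponents. This yields a necessary and sufficient condition for \eqref{eq:DE}, and the asymptotic null distribution when it fails. Sampling on a grid imposes a vanishing trimming automatically. For trigonometric bases and polynomially fine grids we prove that the same distribution appears, so that the critical values from \eqref{eq:DE} lead to asymptotic size one.

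Later work on the model \eqref{eq:model} includes inference in the presence of a change point, by Nkurunziza and Zhang \cite{NZ} and by Chen, Mamon and Nkurunziza \cite{CMN}, and sequential monitoring on polynomially fine grids, by Lyu, Nasri and R\'emillard \cite{LNR}. To our knowledge, the behavior of the statistic near the end points has not been examined. The closest result we know is due to Aue, Horv\'ath, Hu\v{s}kov\'a and Kokoszka \cite{AHHK}. They prove a Darling-Erd\H{o}s theorem for polynomial regression, in which the additive constant is new but the degrees of freedom still equal the number of parameters. In a short window our regressors are approximately powers of time together with the driving Brownian motion itself. This leads to a likelihood ratio statistic of the type introduced by Dickey and Fuller \cite{DF}, and the additional degrees of freedom come from the interaction of the two kinds of regressors.

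Our proofs borrow three ideas. Long windows are treated by strong approximation, as in \cite{DHY} and \cite{DFKK}. For short windows we integrate the likelihood over the parameter space. This is the method of mixtures of sequential analysis; see Robbins and Siegmund \cite{RS}, Siegmund \cite{Sieg}, and de la Pe\~na, Klass and Lai \cite{PKL}. Finally, we obtain the law of a first passage time from the convergence of a compensator, in the spirit of Brown \cite{Brown}.

The results are stated in Section~2. Sections~3, 4 and 5 contain the proofs of Theorems~1, 2 and 3, respectively.

\section{Trimmed likelihood ratio test}

Let $\mathcal V$ be the span of $\varphi_1,\ldots,\varphi_p$ and put $Z_t=(\varphi_1(t),\ldots,\varphi_p(t),-X_t)^\top$. For an interval $I$ define
\[
 R(I)=\int_I Z_t\,dB_t,\quad Q(I)=\int_I Z_tZ_t^\top dt,\quad
 S(I)=\sup_{v\in\R^d}\big(2v^\top R(I)-v^\top Q(I)v\big).
\]
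Thus $S\geq 0$, and $S=R^\top Q^{-1}R$ if $Q$ is invertible. The log-likelihood of the path on $I$ is $\sigma^{-2}(\theta^\top\int_IZ\,dX-\frac12\theta^\top Q(I)\theta)$, where $\theta=(\mu_1,\ldots,\mu_p,\alpha)^\top$. As in the explicit formula of \cite[Proposition~2.2]{DFKK}, we maximize it over all $\theta\in\R^d$. Under the null hypothesis of no change, which is assumed from now on, twice the log-likelihood ratio for a change at time $\tau$ equals
\begin{equation}\label{eq:Lambda}
 \Lambda_T(\tau)=S[0,\tau]+S[\tau,T]-S[0,T].
\end{equation}
For $n\geq2$ and $\varepsilon,\delta\in(0,1]$ we consider the test statistic
\[
 M_T(\varepsilon,\delta)=\sup_{\varepsilon\nu\leq\tau\leq T-\delta\nu}\Lambda_T(\tau).
\]
The basis, the parameters and the law of $X_0$ stay fixed as $n\to\infty$.

\begin{theorem}\label{th:1}
{\rm (a)} For every basis and every $n\geq 2$, $\sup_{0<\tau<T}\Lambda_T(\tau)=\infty$ almost surely. If $\min(\varepsilon,\delta)<1$, there is a $C^\infty$ basis for which $M_T(\varepsilon,\delta)=\infty$ almost surely for all $n\geq2$.

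{\rm (b)} For every basis, $M=M_T(1,1)$ satisfies \eqref{eq:DE} with $d=p+1$.
\end{theorem}

So one period is the least trimming that works for all bases. To come closer to the end points we need a condition on the basis near phase $0$.

\medskip\noindent
{\bf Condition (A).} We have $p\geq2$. There are $\eta>0$ and distinct numbers $\gamma_1=0,\gamma_2,\ldots,\gamma_p$ in $(-\frac12,\infty)\setminus\{\frac12\}$ such that, for each of the two signs, $\mathcal V$ has a basis $\psi_1,\ldots,\psi_p$ satisfying, as $s\downarrow0$,
\[
 \psi_1(\pm s)=1+O(s),\qquad \psi_j(\pm s)=s^{\gamma_j}\big(1+O(s^\eta)\big),\quad j\geq2 .
\]

\noindent
Under this condition we set
\[
 \beta=\sum_{j=1}^p\min\big(\gamma_j+\tfrac12,\,1\big),\qquad k=d+2\beta .
\]
For $l>0$ we write $\Psi_l(x)=(x/2)^{l/2}e^{-x/2}/\Gamma(l/2+1)$.

\begin{remark}\label{rem:ex}
Suppose that $p\geq 2$ and that the $\varphi_j$ are analytic at $0$, linearly independent near $0$, and not all zero at $0$. Gaussian elimination on their Taylor series gives (A) with integer exponents, so that
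\[
 \beta=p-\tfrac12,\qquad k=3p.
\]
By the \emph{trigonometric case} we mean that $p\geq3$ is odd and $\mathcal V$ consists of all trigonometric polynomials of period $\nu$ and degree at most $(p-1)/2$. Then $\gamma_j=j-1$, because $\mathcal V$ is the solution space of a linear differential equation of order $p$. Arbitrary admissible exponents are realized by the functions $|\sin(\pi t/\nu)|^{\gamma_j}$. For $p\geq3$, every $k\in(p+2,3p]$ occurs in this way.
\end{remark}

\begin{theorem}\label{th:2}
Assume {\rm (A)}. There are constants $C_0,C_1\in(0,\infty)$, depending only on the $\gamma_j$ and given in \eqref{eq:C} below, with the following property. For arbitrary sequences $\varepsilon=\varepsilon_n$ and $\delta=\delta_n$ in $(0,1]$,
\begin{equation}\label{eq:main}
 \sup_{x\geq1}\Big|\P\big(M_T(\varepsilon,\delta)\leq x\big)-e^{-N_n(x)}\Big|\longrightarrow0
\end{equation}
as $n\to\infty$, where
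\[
 N_n(x)=d\,\Psi_d(x)\ln n+C_0\Psi_k(x)\ln\frac1\varepsilon+C_1\Psi_{k+2}(x)\ln\frac1\delta .
\]
If $\gamma_j=j-1$ for all $j$, then with $C_*=\Gamma(p+\frac12)\big/\big(\Gamma(p)\sqrt{p-1/2}\,\big)$,
\begin{equation}\label{eq:explicit}
 C_0=C_*\Big(p^2+1-\frac1{2p}\Big),\qquad C_1=C_*\frac{(4p^2-1)(2p+3)}{p(p+1)} .
\end{equation}
\end{theorem}

The function $N_n$ contains no unknown parameters, so \eqref{eq:main} provides asymptotic critical values for every choice of $\varepsilon$ and $\delta$. It also identifies the exact range of validity of the classical ones.

\begin{corollary}\label{cor}
Assume {\rm (A)}.

{\rm (a)} The limit \eqref{eq:DE} holds for $M=M_T(\varepsilon,\delta)$ if and only if
\begin{equation}\label{eq:ratio}
 \frac{(\ln\ln n)^{\beta}\ln(1/\varepsilon)+(\ln\ln n)^{\beta+1}\ln(1/\delta)}{\ln n}
\end{equation}
tends to $0$. If \eqref{eq:ratio} tends to infinity, then $M-b_n\to\infty$ in probability.

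{\rm (b)} If $\varepsilon=\delta=n^{-c}$ with $c>0$, then for all $y\in\R$
\[
 \P\big(M\leq2\ln\ln n+(k+2)\ln\ln\ln n+y\big)\longrightarrow
 \exp\Big(-\frac{c\,C_1}{\Gamma(k/2+2)}e^{-y/2}\Big).
\]
\end{corollary}

Now suppose that $X$ is observed only at the multiples of $\Delta=\nu/m$, where $m$ is an integer. For an interval $I$ between grid points, let $\RSS(I)$ be the residual sum of squares in the regression of $X_{(j+1)\Delta}-X_{j\Delta}$ on $Z_{j\Delta}$, taken over the grid cells in $I$. The discrete counterpart of the untrimmed statistic is
\[
 M_T^\Delta=\max_{\tau=\Delta,2\Delta,\ldots,T-\Delta}\frac{\RSS[0,T]-\RSS[0,\tau]-\RSS[\tau,T]}{\sigma^2\Delta}.
\]

\begin{theorem}\label{th:3}
Consider the trigonometric case, and let $m=m_n\geq n^c$ for some $c>0$. Then \eqref{eq:main} holds with $M_T^\Delta$ in place of $M_T(\varepsilon,\delta)$, with $\varepsilon=\delta=1/m$, $k=3p$ and the constants \eqref{eq:explicit}. In particular, $\P(M_T^\Delta>b_n+y)\to1$ for every $y\in\R$.
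\end{theorem}

\section{Proof of Theorem 1}

The statistics do not change when time and space are rescaled. In all proofs we therefore take $\nu=\sigma=1$, so that $T=n$. By conditioning and bounded convergence we may take $X_0$ non-random. Then every moment of $X_t$ is bounded in $t$. We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|$ and $\dist$ for the norm and the distance in $L^2[0,1]$. The letters $c$ and $C$ denote positive constants that may change from line to line. The two ends are labelled by $\iota\in\{0,1\}$, and
\[
 I_t^0=[0,t],\qquad I_t^1=[T-t,T].
\]
For $a\in\R$ let $K_af(s)=\int_0^se^{-a(s-u)}f(u)du$. We begin with a bound that keeps the matrices $Q$ away from singularity.

\begin{lemma}\label{le:dist}
Let $U_s=\int_0^se^{-a(s-u)}dW_u$, where $W$ is a Brownian motion and $a\in\R$. For every integer $l\geq1$ and every subspace $E\subset L^2[0,1]$ of dimension at most $2p$,
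\[
 \E\dist(U,E)^{-l}\leq C_{l,p}(1+|a|)^{l/2}.
\]
\end{lemma}

\begin{proof}
Let $N=\lceil|a|\rceil+2p+2l$. If $u$ is a linear combination of $\sin(\pi js)$, $1\leq j\leq N$, then $u=K_a(u'+au)$ and $\|u'+au\|\leq(\pi N+|a|)\|u\|$. Those $u$ that are orthogonal to $E$ form a space of dimension at least $N-2p$. Hence $K_a$, followed by the projection onto $E^\perp$, has at least $N-2p$ singular values that are not smaller than $(\pi N+|a|)^{-1}$. The covariance operator of $U$ is $K_aK_a^*$, so $\dist(U,E)^2$ is stochastically larger than $(\pi N+|a|)^{-2}\chi^2_{N-2p}$. It remains to use $\E(\chi_j^2)^{-l/2}\leq C_lj^{-l/2}$ for $j\geq2l$.
\end{proof}

Given the past up to an integer time $j$, the path $X_{j+\cdot}$ is the sum of such a process $U$ and a known function, which can be adjoined to $E$. Moreover, $\det Q[j,j+1]=\dist(X_{j+\cdot},\mathcal V)^2$ and $|Q^{-1}|\leq|Q|^p/\det Q$. Therefore
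\begin{equation}\label{eq:inv}
 \sup_{j\geq0}\E\,\big|Q[j,j+1]^{-1}\big|<\infty .
\end{equation}

The next proposition separates the first and the last period from the rest of the sample.

\begin{proposition}\label{pr:bulk}
For every basis there are random variables $H_T^0,H_T^1$ with the following properties as $T\to\infty$.

{\rm (i)} $\P(H_T^\iota\leq x)-\exp(-\frac d2\Psi_d(x)\ln T)\to0$ uniformly in $x\geq1$.

{\rm (ii)} For arbitrary sequences $\varepsilon,\delta$ in $(0,1]$,
\[
 M_T(\varepsilon,\delta)=\max\Big\{\sup_{\varepsilon\leq t\leq1}S(I_t^0),\,H_T^0,\,H_T^1,\,\sup_{\delta\leq t\leq1}S(I_t^1)\Big\}+o_P(1).
\]

{\rm (iii)} The four random elements $(B_s)_{s\leq1}$, $H_T^0$, $H_T^1$, $(B_T-B_{T-s})_{s\leq1}$ are asymptotically independent, uniformly over product events.
\end{proposition}

\begin{proof}
Extend $B$ to negative times and put
\[
 \tilde U_t=\int_{-\infty}^te^{-\alpha(t-s)}dB_s,\qquad
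 \tilde X_t=\int_{-\infty}^te^{-\alpha(t-s)}L(s)ds+\tilde U_t .
\]
Define $\tilde R,\tilde Q$ with $\tilde X$ in place of $X$. Since $dB=d\tilde U+\alpha\tilde Udt$, the pair $(\tilde R(I),\tilde Q(I))$ is a function of $\tilde U$ on $I$. The stationary Ornstein-Uhlenbeck process $\tilde U$ is strongly mixing at an exponential rate. Hence the same is true of the stationary sequence $(\tilde R[j,j+1],\tilde Q[j,j+1])_{j\in\mathbb Z}$, read in either direction, and its terms have all moments. The vectors $\tilde R[j,j+1]$ are centered and uncorrelated. Their covariance matrix is $\Sigma=\E\tilde Q[0,1]$, which is positive definite by Lemma~\ref{le:dist}.

By the invariance principle of Kuelbs and Philipp \cite{KP}, the partial sums of such vectors can be approximated almost surely, with error $O(t^{1/2-c})$, by a Brownian motion with covariance $\Sigma$. The centered sum of $j$ consecutive matrices has fourth moment $O(j^2)$, and the oscillations of $\tilde R$ and $\tilde Q$ within one period have all moments. We apply the Borel-Cantelli lemma to these two bounds, and for $\iota=1$ we shift $T$ to the origin. This gives, for each $\iota$ and on a suitable probability space, a $d$-dimensional standard Brownian motion $\mathbf W$ such that
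\begin{equation}\label{eq:sip}
 \sup_{1\leq t\leq T}\Big(t^{c-1/2}\big|\tilde R(I_t^\iota)-\Sigma^{1/2}\mathbf W_t\big|+t^{c-1}\big|\tilde Q(I_t^\iota)-t\Sigma\big|\Big)=O_P(1)
\end{equation}
for some $c\in(0,\frac14)$. As $X_t-\tilde X_t=(X_0-\tilde X_0)e^{-\alpha t}$, a single finite random variable bounds $|R-\tilde R|+|Q-\tilde Q|$ on all subintervals of $[0,\infty)$. So \eqref{eq:sip} also holds for $R$ and $Q$. Using the law of the iterated logarithm for large $t$ and \eqref{eq:inv} for bounded $t$, we get
\begin{equation}\label{eq:sip2}
 \sup_{1\leq t\leq T}t^{c/2}\,\big|S(I_t^\iota)-|\mathbf W_t|^2/t\big|=O_P(1).
\end{equation}

The Darling-Erd\H{o}s theorem for $\mathbf W$, see \cite{Hor} and \cite{CH}, states that
\[
 \P\Big(\sup_{1\leq t\leq T}|\mathbf W_t|^2/t\leq b_T+y\Big)\longrightarrow\exp(-e^{-y/2}).
\]
We have $\frac d2\Psi_d(b_T+y)\ln T\to e^{-y/2}$, and $\Psi_d$ is positive and eventually decreasing. By Brownian scaling and \eqref{eq:sip2}, the supremum of $S(I_t^\iota)$ over $[\ln T,T/\ln T]$ therefore satisfies (i), whereas the suprema over $[1,\ln T]$ and $[T/\ln T,T]$ are $O_P(\ln\ln\ln T)$. Put $l=\lceil\ln\ln T\rceil$ and
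\[
 H_T^\iota=\sup_{\ln T\leq t\leq T/\ln T}\big|\Sigma^{-1/2}\tilde R(I_t^\iota\setminus I_l^\iota)\big|^2/t .
\]
Since $\tilde R(I_l^\iota)=O_P(\sqrt l)$, this differs by $o_P(1)$ from the supremum of $S(I_t^\iota)$ over the same range. This proves (i). The four random elements in (iii) are functions of $\tilde U$ on four intervals whose mutual distances tend to infinity, so (iii) follows from mixing.

Uniformly in $t\leq T/\ln T$ we have $R(I_t^\iota)=o_P(\sqrt T)$ and $Q(I_t^\iota)=o_P(T)$. Consequently
\begin{equation}\label{eq:long}
 \sup_{t\leq T/\ln T}\big|S([0,T]\setminus I_t^\iota)-S[0,T]\big|=o_P(1),\qquad S[0,T]=O_P(1).
\end{equation}
Thus $\Lambda_T(\tau)=S(I_t^\iota)+o_P(1)$ uniformly for $\tau$ at distance $t\leq T/\ln T$ from the end $\iota$. For all other $\tau$ we have $\Lambda_T(\tau)\leq S(I_\tau^0)+S(I_{T-\tau}^1)=O_P(\ln\ln\ln T)$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem 1]
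Let $t_0=\inf\{t:\int_0^t\varphi_1^2>0\}<1$. For $\tau>t_0$,
\[
 \Lambda_T(\tau)\geq\Big(\int_0^\tau\varphi_1\,dB\Big)^2\Big/\int_0^\tau\varphi_1^2\,dt-S[0,T].
\]
The stochastic integral is a Brownian motion evaluated at $\int_0^\tau\varphi_1^2$. By the local law of the iterated logarithm, the right-hand side is unbounded as $\tau\downarrow t_0$. If $\varepsilon<1$, choose a smooth basis with $\varphi_1=0$ on $[0,\varepsilon]$; then $\varepsilon\leq t_0<T-\delta$. If $\delta<1$, argue in the same way in reversed time. This proves (a). Part (b) follows from Proposition~\ref{pr:bulk}, because $S(I_1^\iota)=O_P(1)$.
\end{proof}

\begin{remark}
Only $\mu_1$ is varied in the proof of (a). So (a) remains true if the likelihood is maximized under the constraint $\alpha>0$.
\end{remark}

\section{Proof of Theorem 2}

We assume (A), fix $\iota\in\{0,1\}$, and first introduce the process that describes short windows. For a Brownian motion $W$ let $z_s=(s^{\gamma_1},\ldots,s^{\gamma_p},W_s)^\top$ and
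\begin{align*}
 r_t&=\int_0^tz_s\,dW_s+(0,\ldots,0,\iota t)^\top, & q_t&=\int_0^tz_sz_s^\top ds,\\
 D_t&=r_t^\top q_t^{-1}r_t, & w_t&=\tfrac12z_t^\top q_t^{-1}z_t+\iota\,(q_t^{-1}r_t)_d .
\end{align*}
The term $\iota t$ will arise from reversing time in an It\^o integral, and it is responsible for the difference between the two ends. By Lemma~\ref{le:dist} with $a=0$, the matrix $q_t^{-1}$ has all moments for each $t>0$. By Brownian scaling, $(D_{e^u},e^uw_{e^u})_{u\in\R}$ is stationary. It\^o's formula gives
\[
 dD_t=2r_t^\top q_t^{-1}z_t\,dW_t-(r_t^\top q_t^{-1}z_t)^2dt+2w_t\,dt,
\]
and hence
\begin{equation}\label{eq:ito}
 de^{D_t/2}=e^{D_t/2}\,r_t^\top q_t^{-1}z_t\,dW_t+e^{D_t/2}w_t\,dt .
\end{equation}

All our approximations rest on the following elementary estimate.

\begin{lemma}\label{le:pert}
Let $\Phi(r,q,z)$ be a polynomial in the entries of $r$, $z$ and $q^{-1}$. Suppose that two random families satisfy, for some $h\in(0,1]$,
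\begin{gather*}
 \E\sup_t\big(|r_t|+|z_t|+|q_t^{-1}|\big)\leq K,\\
 \E\sup_t\big(|r_t-r_t'|+|q_t-q_t'|+|z_t-z_t'|\big)\leq Kh .
\end{gather*}
Then, with probability at least $1-Ch^c$, all $q_t'$ are invertible and
\[
 \sup_t|\Phi(r_t,q_t,z_t)-\Phi(r_t',q_t',z_t')|\leq h^c .
\]
Here $c$ and $C$ depend only on $\Phi$ and $K$.
\end{lemma}

\begin{proof}
Let $N$ be the degree of $\Phi$ and $c=1/(N+4)$. We may assume that $h$ is small. Outside an event of probability $2Kh^c$, the two suprema are at most $h^{-c}$ and $h^{1-c}$. On the segment joining the two arguments, $|r|$, $|z|$ and $|q^{-1}|$ are then at most $2h^{-c}$. The mean value theorem bounds the difference by $Ch^{1-(N+2)c}\leq h^c$.
\end{proof}

\begin{proposition}\label{pr:local}
Take $W_s=B_s$ if $\iota=0$, and $W_s=B_T-B_{T-s}$ if $\iota=1$. Then $\sup_{0<t\leq t_0}|S(I_t^\iota)-D_t|\to0$ in probability as $t_0\to0$, uniformly in $T$. For fixed $t_0>0$, $\sup_{t_0\leq t\leq1}(S(I_t^\iota)+D_t)=O_P(1)$ as $T\to\infty$.
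\end{proposition}

\begin{proof}
Upper signs refer to $\iota=0$ and lower signs to $\iota=1$. Put $A_s=\int_{I_s^\iota}(L(v)-\alpha X_v)dv$. We may assume that $\eta\leq\min_j\gamma_j+\frac12$. The total variation of $A$ on $[0,u]$ is then $O(u^{1/2+\eta})$ in $L^2(\P)$ as $u\to0$, uniformly in $T$.

The statistic $S$ is invariant under $(R,Q)\mapsto(GR,GQG^\top)$ for any invertible, possibly random, matrix $G$. We use this to replace the $\varphi_j$ by the $\psi_j$, and $-X$ by $\pm(X-X_{\iota T}\psi_1)$. At distance $s$ from the end point, the new last regressor equals
\[
 W_s+A_s\mp X_{\iota T}(\psi_1(\pm s)-1).
\]
The first $p$ coordinates of the new vector $R(I_t^\iota)$ are $\int_0^t\psi_j(\pm s)dW_s$. The last one is
\[
 \tfrac12(W_t^2-t)+\iota t+\int_0^tA_s\,dW_s\mp X_{\iota T}\int_0^t(\psi_1(\pm s)-1)dW_s ,
\]
where $\int_0^tA\,dW=A_tW_t-\int_0^tW\,dA$. For $\iota=1$ this follows from the identity $\int_{T-t}^TB\,dB=B_TW_t-\frac12(W_t^2+t)$.

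Let $t\in[u/2,u]$ with $u$ small. Divide the $j$th regressor by $u^{\gamma_j+1/2}$ and the last one by $u$, and do the same with $z$. The law of the rescaled family $(r_t,q_t)$ does not depend on $u$. By (A) and the inequalities of Doob and Cauchy-Schwarz, its uniform distance from the rescaled $(R(I_t^\iota),Q(I_t^\iota))$ has expectation $O(u^\eta)$. The first assertion follows by applying Lemma~\ref{le:pert} and summing over $u=2^{-i}t_0$, $i\geq0$. The second follows by the argument for \eqref{eq:inv}, because the $\psi_j$ are linearly independent on $I_{t_0}^\iota$.
\end{proof}

We next study the drift in \eqref{eq:ito} at time $1$, and write $D=D_1$, $w=w_1$. Let $V\subset L^2[0,1]$ be the span of the functions $s^{\gamma_j}$ if $\iota=0$, and of the functions $(1-s)^{\gamma_j}$ if $\iota=1$. Let $\Pi$ be the orthogonal projection onto $V$, and put
\[
 s_*=1-\iota,\qquad \kappa=\max\{\mu(s_*)^2:\mu\in V,\ \|\mu\|=1\}.
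\]
If $\iota=1$, we subtract $W_1$ times the constant regressor from the last one and reverse time. In terms of the Brownian motion $\bar W_s=W_1-W_{1-s}$, the last regressor becomes $-\bar W$, and the last coordinate of $r_1$ becomes $\frac12(1-W_1^2)=-\int_0^1\bar Wd\bar W$. We rename $\bar W$ as $W$ until the end of the proof of Proposition~\ref{pr:mean}. In both cases we then have $D=2\max_\theta\ell(\theta)$, where
\[
 \ell(\theta)=\int_0^1(\mu-aW)dW-\tfrac12\|\mu-aW\|^2,\qquad\theta=(\mu,a)\in V\times\R .
\]
If $\hat\theta=(\hat\mu,\hat a)$ is the maximizer and $Y=(1-\Pi)W$, then
\begin{equation}\label{eq:w}
 w=\iota\hat a+\frac\kappa2+\frac{Y(s_*)^2}{2\|Y\|^2}.
\end{equation}

The additional degrees of freedom come from a Jacobian. Let $\mathcal G_a=(1-aK_a)V$. Define $J(a)$ by $d\mu=J(a)\,dg$, where $g=(1-aK_a)\mu$ and both spaces carry the Lebesgue measure induced by $\|\cdot\|$.

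\begin{lemma}\label{le:jac}
{\rm (i)} $J$ is continuous, $J(a)\leq C(1+|a|)^pe^{-|a|}$ for $a\leq1$, and $J(a)\sim c_\iota a^\beta$ as $a\to\infty$, for some $c_\iota\in(0,\infty)$.

{\rm (ii)} There are orthonormal bases $g_{a,1},\ldots,g_{a,p}$ of $\mathcal G_a$ such that $\Pi g_{a,j}$ and $a^{-\iota/2}g_{a,j}(s_*)$ are bounded for $a\geq1$ and converge as $a\to\infty$.
\end{lemma}

\begin{proof}
If $g=(1-aK_a)\mu$, then $\mu(s)=g(s)+a\int_0^sg$. So all singular values of $1-aK_a$ on $V$ are at least $(1+|a|)^{-1}$. As $(1-aK_a)1=e^{-as}$, the largest is at least $ce^{|a|}(1+|a|)^{-1/2}$ for $a\leq1$. This gives the continuity of $J$ and the upper bound.

Let $f_1=1$. For $j\geq2$ let $f_j=s^{\gamma_j}$ if $\iota=0$, and $f_j=1-(1-s)^{\gamma_j}$ if $\iota=1$. Put
\[
 G_{a,j}=a^{\min(\gamma_j+1/2,\,1)}(1-aK_a)f_j .
\]
If $\gamma_j>\frac12$, then $f_j(0)=0$ and $f_j'\in L^2$. Therefore $G_{a,j}=aK_af_j'\to f_j'$ in $L^2$, and $G_{a,j}(s_*)\to(1-\iota)\gamma_j$. These limits $f_j'$ are linearly independent.

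If $\gamma_j<\frac12$ and $\iota=0$, then $G_{a,j}(s)=\sqrt a\,F_j(as)$, where
\[
 F_j(u)=u^{\gamma_j}-\int_0^ue^{v-u}v^{\gamma_j}dv .
\]
We have $F_j(u)\sim u^{\gamma_j}$ at $0$ and $F_j(u)=O(u^{\gamma_j-1})$ at infinity. So the $F_j$ are linearly independent elements of $L^2(0,\infty)$, and $G_{a,j}(1)\to0$.

If $\iota=1$, then $G_{a,1}(s)=\sqrt a\,e^{-as}$. For $j\geq2$ with $\gamma_j<\frac12$,
\[
 G_{a,j}(1-u/a)=\sqrt a\,\gamma_j\int_u^ae^{u-v}v^{\gamma_j-1}dv,\qquad 0<u\leq a,
\]
and in particular $G_{a,j}(0)=0$. In this case put $F_j(u)=\gamma_j\int_u^\infty e^{u-v}v^{\gamma_j-1}dv$. This function is $O(1+u^{\gamma_j})$ at $0$ and $O(u^{\gamma_j-1})$ at infinity, so it lies in $L^2(0,\infty)$. The $F_j$ are linearly independent, since $F_j-F_j'=\gamma_ju^{\gamma_j-1}$. By dominated convergence, $\|G_{a,j}-\sqrt aF_j(a(1-\cdot))\|\to0$. These functions concentrate at $1$, whereas $G_{a,1}$ concentrates at $0$.

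In both cases the $G_{a,j}$ with $\gamma_j<\frac12$ tend weakly to $0$. Hence the Gram matrix of all the $G_{a,j}$ converges to a nonsingular block diagonal matrix. Now (i) follows from
\begin{equation}\label{eq:gram}
 J(a)^2=a^{2\beta}\det(\langle f_i,f_j\rangle)\big/\det(\langle G_{a,i},G_{a,j}\rangle).
\end{equation}
For (ii) apply the Gram-Schmidt procedure to the $G_{a,j}$. Its coefficients are continuous in $a$ and converge.
\end{proof}

For $y>0$ and $\zeta\in\R^p$ let $g_a^\zeta=\sum_j\zeta_jg_{a,j}$, and define
\begin{gather*}
 \varrho=\Big(\frac y2+\lim_{a\to\infty}\|(1-\Pi)g_a^\zeta\|^2\Big)^{1/2},\qquad
 \lambda=\lim_{a\to\infty}a^{-\iota/2}\big((1-\Pi)g_a^\zeta\big)(s_*),\\
 \omega_0(y,\zeta)=\frac1{2y}\Big(\kappa\varrho+\frac{\lambda^2+y/2}{\varrho}\Big),\qquad
 \omega_1(y,\zeta)=\varrho+\frac{\lambda^2}{2\varrho}.
\end{gather*}
With $(\zeta_0,\zeta)$ a standard normal vector in $\R^d$, the constants of Theorem~\ref{th:2} are
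\begin{equation}\label{eq:C}
 C_\iota=2^{\beta+1}c_\iota\,\E\big[|\zeta_0|^{2\beta+1}\omega_\iota(2\zeta_0^2,\zeta)\big].
\end{equation}
They are finite because $\varrho\geq|\zeta_0|$ and $\beta>\frac12$.

\begin{proposition}\label{pr:mean}
Let $\bar w$ be either $|w|$ or $\min(w_+,x^2)$. As $x\to\infty$,
\[
 \E\big[e^{(D-x)/2}\,\bar w;\,D\leq x\big]\sim C_\iota\Psi_{k+2\iota}(x).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: change of measure.} Put $|\theta|_W=\|\mu-aW\|$. This is a Euclidean norm on $V\times\R$ whose matrix has determinant $\|Y\|^2$. We have $|a|\,\|Y\|\leq|\theta|_W$, $D=|\hat\theta|_W^2$ and $2\ell(\theta)=D-|\theta-\hat\theta|_W^2$. Consequently
\[
 \int_{|\theta-\hat\theta|_W\leq x^{1/4}}e^{\ell(\theta)}d\theta=(2\pi)^{d/2}\,\P(\chi_d^2\leq\sqrt x)\,\frac{e^{D/2}}{\|Y\|}.
\]
By Girsanov's theorem, $e^{\ell(\theta)}$ is the density of a probability measure $\P_\theta$ under which $W^\theta_s=W_s-\int_0^sf$ is a Brownian motion, where $f=\mu-aW$. Let $\mathcal E=\{D\leq x,\ |\theta-\hat\theta|_W\leq x^{1/4}\}$. Fubini's theorem gives
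\begin{equation}\label{eq:mix}
 \E[e^{D/2}\bar w;D\leq x]\sim(2\pi)^{-d/2}\int_\R J(a)\int_{\mathcal G_a}\E_\theta\big[\|Y\|\bar w;\mathcal E\big]\,dg\,da .
\end{equation}
With $U_s=\int_0^se^{-a(s-u)}dW_u^\theta$ we have
\[
 W=K_a\mu+U,\qquad f=g-aU,\qquad v:=(1-\Pi)f=-aY .
\]
In particular, $\|Y\|\geq\dist(U,E_a)$ for $E_a=V+K_aV$. On $\mathcal E$, and for $x\geq1$, we have $\|f\|\leq2\sqrt x$ and $|\hat a|\,\|Y\|\leq\sqrt x$.

\emph{Step 2: the range $a\leq1$.} On $\mathcal E$ we have $\sup|W|\leq2\sqrt x+\sup|W^\theta|$. Also $\|Y\|+|Y(s_*)|\leq C\sup|W|$. So \eqref{eq:w} yields
\[
 \|Y\|\,|w|\leq C\big(x+\sup|W^\theta|^2\big)\big(1+\dist(U,E_a)^{-1}\big).
\]
The law of $(W^\theta,U)$ under $\P_\theta$ does not depend on $g$. For fixed $U$, the set $\{g\in\mathcal G_a:\|g-aU\|\leq2\sqrt x\}$ has volume at most $Cx^{p/2}$. By Lemmas~\ref{le:dist} and \ref{le:jac}, this range contributes $O(x^{p/2+1})$ to \eqref{eq:mix}. This is $o(x^{k/2})$, as $\beta>\frac12$.

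\emph{Step 3: domination for $a\geq1$.} Substitute $a=xy$ and $g=\sqrt x\,g_a^\zeta$. By \eqref{eq:w},
\begin{equation}\label{eq:weight}
 \|Y\|\,w=\iota\hat a\|Y\|+\frac{\kappa\|v\|}{2a}+\frac{v(s_*)^2}{2a\|v\|}.
\end{equation}
By Lemma~\ref{le:dist}, each moment of
\[
 \Theta=1+\sqrt a\,\big(\|U\|+|U_1|\big)+\big(\sqrt a\,\dist(U,E_a)\big)^{-1}
\]
under $\P_\theta$ is bounded uniformly in $a\geq1$ and $\mu$. On $\mathcal E$ we have
\[
 \sqrt a/\Theta\leq\|v\|\leq2\sqrt x,\qquad \|g\|\leq2\sqrt x+\sqrt a\,\Theta ,
\]
so that $y\leq4\Theta^2$ and $|\zeta|\leq4\Theta^2$. Lemma~\ref{le:jac}(ii) then gives
\[
 v(s_*)^2\leq C\big(a^\iota\|g\|^2+a^2U_1^2+\|f\|^2\big)\leq Ca^\iota x\,\Theta^4 .
\]
On $\mathcal E$, each term of \eqref{eq:weight} is therefore at most $Cx^{\iota-1/2}y^{\iota-3/2}\Theta^5$ in absolute value. By Markov's inequality, for every $l$,
\begin{equation}\label{eq:dom}
 x^{1/2-\iota-\beta}J(a)\,\E_\theta\big[\|Y\|\bar w;\mathcal E\big]\leq C_l'\,y^{\beta+\iota-3/2}(1+y+|\zeta|)^{-l}.
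\end{equation}
For large $l$ the right-hand side is integrable over $(0,\infty)\times\R^p$, again because $\beta>\frac12$.

\emph{Step 4: the pointwise limit.} Fix $y$ and $\zeta$ and let $x\to\infty$. All limits are taken under $\P_\theta$. By scaling and the ergodic theorem, $a\|U\|^2\to\frac12$ in probability. The operator $aK_a$ is a contraction, so $\Var\langle aU,\phi\rangle\leq\|\phi\|^2$ for every $\phi\in L^2$. Thus $a\Pi U=O_P(1)$ and $\langle aU,g\rangle=O_P(\sqrt x)$. It follows that, in probability,
\[
 \|f\|^2/x\to y/2+|\zeta|^2,\qquad \|v\|/\sqrt x\to\varrho>0 .
\]
Let $\phi_1,\ldots,\phi_p$ be an orthonormal basis of $V$ and $\xi_j=\int_0^1\phi_j\,dW^\theta$. The regressors span $V\oplus\R v$, so
\[
 |\hat\theta-\theta|_W^2=\sum_j\xi_j^2+\|v\|^{-2}\Big(\int_0^1f\,dW^\theta-\sum_j\langle f,\phi_j\rangle\xi_j\Big)^2=O_P(1).
\]
Hence $\sqrt D=\|f\|+O_P(1)$ and $\hat a\|Y\|=\|v\|+O_P(1)$. So $\P_\theta(\mathcal E)$ tends to $1$ if $y/2+|\zeta|^2<1$, and to $0$ if $y/2+|\zeta|^2>1$.

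If $\iota=0$, then $v(1)/\sqrt x$ converges in law to $N(\lambda,y/2)$. If $\iota=1$, then $v(0)/\sqrt{ax}\to\lambda$, since $U_0=0$. By \eqref{eq:weight}, $x^{1/2-\iota}\|Y\|w$ converges in law to a positive random variable with mean $\omega_\iota(y,\zeta)$. As $\sqrt x\,\|Y\|\to\varrho/y$, both choices of $\bar w$ agree with $w$ with probability tending to one. The bound by $\Theta^5$ in Step~3 provides uniform integrability. Thus the left-hand side of \eqref{eq:dom} converges almost everywhere to $c_\iota y^\beta\omega_\iota(y,\zeta)\mathbf 1_{\{y/2+|\zeta|^2<1\}}$.

\emph{Step 5: conclusion.} We have $dg\,da=x^{1+p/2}d\zeta\,dy$. By dominated convergence and the substitution $y=2\zeta_0^2$, the expression \eqref{eq:mix} is asymptotic to
\[
 x^{k/2+\iota}\,(2\pi)^{-d/2}\,2^{\beta+1}c_\iota\int_{\zeta_0^2+|\zeta|^2<1}|\zeta_0|^{2\beta+1}\omega_\iota(2\zeta_0^2,\zeta)\,d\zeta_0\,d\zeta .
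\]
The integrand is homogeneous of degree $k+2\iota-d$. Its integral over $\R^d$ against $e^{-(\zeta_0^2+|\zeta|^2)/2}$ is therefore $2^{k/2+\iota}\Gamma(k/2+\iota+1)$ times its integral over the unit ball. In view of \eqref{eq:C}, this is the assertion.
\end{proof}

We now show that the expectation just computed is the rate at which $D_t$ reaches the level $x$ in logarithmic time.

\begin{proposition}\label{pr:hit}
As $x\to\infty$, uniformly in $\varepsilon\in(0,1]$,
\[
 \P\Big(\sup_{\varepsilon\leq t\leq1}D_t<x\Big)-\exp\Big(-C_\iota\Psi_{k+2\iota}(x)\ln\frac1\varepsilon\Big)\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
Write $(\Xi_u,\Omega_u)=(D_{e^u},e^uw_{e^u})$ and $u_x=1/(C_\iota\Psi_{k+2\iota}(x))$. For $v\geq0$ let
\[
 A_x(v)=\int_0^{vu_x}e^{(\Xi_u-x)/2}\,\Omega_u\mathbf 1_{\{\Xi_u\leq x\}}\,du .
\]
We first prove that, for every $v_0$,
\begin{equation}\label{eq:lln}
 \E\sup_{v\leq v_0}|A_x(v)-v|\longrightarrow0 .
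\end{equation}
Fix $\vartheta\in(0,1)$. Let $\chi$ equal $1$ on $(-\infty,\vartheta x]$, vanish on $[\vartheta x+1,\infty)$, and be linear in between. Put
\[
 F_u=e^{(\Xi_u-x)/2}\chi(\Xi_u)\min\big((\Omega_u)_+,x^2\big).
\]
For large $x$, the absolute difference between the integrand of $A_x$ and $F_u$ equals $e^{(\Xi_u-x)/2}|\Omega_u|\mathbf 1_{\{\Xi_u\leq x\}}-F_u$. Proposition~\ref{pr:mean}, applied at $x$ and at $\vartheta x$, shows that the mean of this difference is at most $(1-\vartheta^{k/2+\iota}+o(1))/u_x$. It also shows that
\[
 \vartheta^{k/2+\iota}-o(1)\leq u_x\E F_0\leq1+o(1).
\]
Since $F\geq0$ and $\vartheta$ can be taken close to $1$, \eqref{eq:lln} follows once we know that $\Var\int_0^{vu_x}F_u\,du\to0$ for each $v$.

As $F_u\leq2x^2e^{-(1-\vartheta)x/2}$, we have
\[
 |\Cov(F_{-u},F_0)|\leq2x^2e^{-(1-\vartheta)x/2}\,\E F_0 .
\]
For a second bound, compute $(r_1,q_1,z_1)$ from the path $W_{\max(s,e^{-u})}-W_{e^{-u}}$ instead of $W_s$. The result is independent of $F_{-u}$ and differs from the original by $O(e^{-cu})$ in $L^1$. For large $x$, $F_0$ is a function of $(D_1,w_1)$ whose supremum and Lipschitz constant are at most $1$. Lemma~\ref{le:pert} therefore gives $|\Cov(F_{-u},F_0)|\leq Ce^{-cu}$, with constants independent of $x$. Using the first bound for $u\leq x^2$ and the second for $u>x^2$, we find
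\[
 \Var\int_0^{vu_x}F_u\,du\leq Cv\big(x^4e^{-(1-\vartheta)x/2}+u_xe^{-cx^2}\big)\longrightarrow0 .
\]
This proves \eqref{eq:lln}.

Let $\tau_x=\inf\{u\geq0:\Xi_u\geq x\}$, $P_x(v)=\P(\tau_x>vu_x)$ and $\mathcal M_u=e^{(\Xi_u-x)/2}$. The process $\mathcal M_{u\wedge\tau_x}-\mathcal M_0$ is bounded, and its drift in \eqref{eq:ito} has integrable variation on bounded intervals. Its local martingale part is thus a martingale. Taking expectations at $u=vu_x$ yields
\[
 1-P_x(v)+\E[\mathcal M_{vu_x};\tau_x>vu_x]-\E[\mathcal M_0\wedge1]=\E A_x\big(v\wedge(\tau_x/u_x)\big).
\]
By stationarity, both expectations on the left are at most $\E[\mathcal M_0\wedge1]$, which tends to $0$. With \eqref{eq:lln} we obtain
\[
 1-P_x(v)=\int_0^vP_x(s)\,ds+o(1),
\]
uniformly for bounded $v$. Gronwall's inequality gives $P_x(v)\to e^{-v}$, and by monotonicity the convergence is uniform in $v\geq0$. Finally take $vu_x=\ln(1/\varepsilon)$ and use stationarity.
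\end{proof}

\begin{proof}[Proof of Theorem 2]
As $H_T^\iota\to\infty$ in probability, Proposition~\ref{pr:local} allows us to replace $S(I_t^\iota)$ in Proposition~\ref{pr:bulk}(ii) by the corresponding process $D_t$. The four entries of the maximum are then asymptotically independent. By Propositions~\ref{pr:bulk}(i) and \ref{pr:hit}, the product of their distribution functions is $e^{-N_n(x)}+o(1)$, uniformly in $x\geq\ln\ln n$. The logarithmic derivative of each $\Psi_l$ is bounded on $[1,\infty)$. Hence the approximating distribution functions are Lipschitz there, uniformly in $n$, $\varepsilon$ and $\delta$. So neither the error $o_P(1)$ nor the distinction between strict and weak inequalities has any effect. For $1\leq x\leq\ln\ln n+1$, both terms in \eqref{eq:main} tend to $0$ uniformly. This proves \eqref{eq:main}.

Suppose that $\gamma_j=j-1$. For both values of $\iota$, $V$ is the space of polynomials of degree less than $p$. The Legendre polynomials give $\kappa=\sum_{j=0}^{p-1}(2j+1)=p^2$. Let $\mathcal H_p$ be the Hilbert matrix of order $p$. By \eqref{eq:gram},
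\[
 c_\iota^2=\frac{2\det\mathcal H_p}{(p-1)!^2\det\mathcal H_{p-1}}=\frac{2}{(p-1)!^2\,(2p-1)}\binom{2p-2}{p-1}^{-2}.
\]
In Lemma~\ref{le:jac}, $g_{a,1}$ is $(1+o(1))\sqrt{2a}\,e^{-as}$, and the other $g_{a,j}$ converge to elements of $V$. Hence $\varrho^2=\zeta_0^2+\zeta_1^2$ and $\lambda=\iota\sqrt2\,\zeta_1$ in \eqref{eq:C}. Writing $(\zeta_0,\zeta_1)=\varrho(\cos\phi,\sin\phi)$, we get
\begin{align*}
 C_0&=2^{p-3/2}c_0\,\E\varrho^{2p-1}\;\E\big[\cos^{2p-2}\phi\,(p^2+\cos^2\phi)\big],\\
 C_1&=2^{p+1/2}c_1\,\E\varrho^{2p+1}\;\E\big[\cos^{2p}\phi\,(2-\cos^2\phi)\big].
\end{align*}
The formulas $\E\varrho^l=2^{l/2}\Gamma(l/2+1)$ and $\E\cos^{2l}\phi=4^{-l}\binom{2l}{l}$ now give \eqref{eq:explicit}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
At $x=b_n+y$, the first term of $N_n(x)$ tends to $2e^{-y/2}$. The ratio $\Psi_{k+2\iota}(x)/\Psi_d(x)$ is a constant multiple of $x^{\beta+\iota}$, and $x\sim2\ln\ln n$. So the sum of the other two terms lies between two positive multiples of \eqref{eq:ratio}. This proves (a). At the level considered in (b), the first two terms of $N_n$ tend to $0$ and the third tends to $cC_1e^{-y/2}/\Gamma(k/2+2)$.
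\end{proof}

\section{Proof of Theorem 3}

In the trigonometric case $\mathcal V$ is invariant under shifts. Solving \eqref{eq:model} over one grid cell therefore gives, for a vector $\theta_\Delta$ that does not depend on $j$,
\[
 X_{(j+1)\Delta}-X_{j\Delta}=\theta_\Delta^\top Z_{j\Delta}+\xi_j,\qquad
 \xi_j=\int_{j\Delta}^{(j+1)\Delta}e^{-\alpha((j+1)\Delta-s)}dB_s .
\]
Define $S^\Delta(I)$ in the same way as $S(I)$, but from $R^\Delta(I)=\sum Z_{j\Delta}\xi_j$ and $Q^\Delta(I)=\Delta\sum Z_{j\Delta}Z_{j\Delta}^\top$, where the sums run over the cells in $I$. Then $\RSS(I)=\sum\xi_j^2-\Delta S^\Delta(I)$. So $M_T^\Delta$ is the maximum over the grid of \eqref{eq:Lambda} with $S^\Delta$ in place of $S$, and
\begin{equation}\label{eq:triv}
 0\leq S^\Delta(I)\leq\Delta^{-1}\sum\xi_j^2 .
\end{equation}

\begin{proposition}\label{pr:grid}
Under the assumptions of Theorem~\ref{th:3}, let $l=l_n\to\infty$. Then $S^\Delta(I_{t'}^\iota)-S(I_t^\iota)=o_P(1)$, uniformly over $t\in[l\Delta,T]$ and grid points $t'$ with $|t-t'|<\Delta$.
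\end{proposition}

\begin{proof}
Cover $[l\Delta,T]$ by blocks $[u/2,u]$, where $l\Delta\leq u\leq T$ and either $u=2^i\Delta$ or $u=T$. Fix a block and put $h=\Delta/\min(u,1)$. We pass to new regressors $\bar Z$ on $I_u^\iota$ by an invertible linear map. If $u>2$, let $\bar Z=Z/\sqrt u$. If $u\leq2$, let $\bar Z$ consist of the functions $\psi_j/u^{j-1/2}$ and of $(X-X_{\min I_u^\iota})/u$. In both cases $\bar Z$ is adapted, and for $s,s'\in I_u^\iota$ with $|s-s'|\leq\Delta$,
\[
 \E|\bar Z_s|^4\leq Cu^{-2},\qquad \E|\bar Z_s-\bar Z_{s'}|^2\leq Ch/u .
\]
In the new coordinates $\E|Q(I_{u/2}^\iota)^{-1}|\leq C$. For $u\leq2$ this follows from Lemma~\ref{le:dist} after rescaling the window to unit length, because the deterministic block of $Q$ has a nonsingular limit as $u\to0$. For $u>2$ it follows from \eqref{eq:inv}, the superadditivity of the smallest eigenvalue and Jensen's inequality. Doob's inequality gives $\E\sup_{t\leq u}|R(I_t^\iota)|\leq C$.

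By the inequalities of Doob and Cauchy-Schwarz, the maximum of $|R^\Delta-R|+|Q^\Delta-Q|$ over grid intervals in $I_u^\iota$ has expectation $O(h^{1/2})$. Within each of the $u/\Delta$ cells, the fourth moment of the oscillation of $R$ and the second moment of the oscillation of $Q$ are $O((\Delta/u)^2)$. So the largest oscillation has expectation $O(h^{1/4})$. By Lemma~\ref{le:pert}, the difference in the statement is at most $h^c$ on the whole block, outside an event of probability $Ch^c$. The sum of $h^c$ over all blocks is $O(l^{-c}+\Delta^c\ln n)$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Take $l=\lceil\ln\ln\ln n\rceil$. At grid points within distance $l\Delta$ of an end point, the discrete statistic is uniformly $O_P(l)$, by \eqref{eq:triv}, \eqref{eq:long} and Proposition~\ref{pr:grid}. The maximum over the other grid points is $M_T(l\Delta,l\Delta)+o_P(1)$, and this exceeds $\ln\ln n$ with probability tending to one. Hence
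\[
 M_T^\Delta=M_T(l\Delta,l\Delta)+o_P(1).
\]
Since $\ln(1/(l\Delta))\sim\ln m$, the first assertion follows from Theorem~\ref{th:2} and Remark~\ref{rem:ex}. For $\varepsilon=\delta=1/m$ the ratio \eqref{eq:ratio} tends to infinity, which gives the second.
\end{proof}

\end{document}
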